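# A Short Achievability Proof and a Corrected Converse for Private Distributed Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed differentially private stochastic convex optimization (DP-SCO), $M$ clients with $N$ samples each minimize a convex population loss in $d$ dimensions. Salgia, Pavlovic, Chi and Zhao describe the accuracy-communication-privacy trade-off through an achievability theorem, at $\tilde O(d^2)$ bits per client, and a matching converse. We give a short proof of the achievability guarantees, with a simpler algorithm and weaker hypotheses. Every sample is reused in every round, and one Gaussian change of measure yields both privacy and generalization. We also show that the converse is false: with enough clients, $\tilde O(d)$ bits per client suffice. We prove a corrected converse in its place.

## 1 Introduction

A server and $M$ clients wish to minimize
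$$\mathcal L(x)=\frac1M\sum_{m=1}^M\mathbb E_{z\sim\mathcal P_m}[\ell(x;z)]$$
over a convex set $\mathcal X\subset\mathbb R^d$ of diameter $R$. Client $m$ holds $N$ samples from $\mathcal P_m$, which must remain $(\varepsilon,\delta)$-differentially private. An algorithm is judged by its excess risk $\mathsf{ER}$ and by the average number $\mathsf{CC}$ of bits a client uploads. The main result of Salgia, Pavlovic, Chi and Zhao [SPCZ25] has two parts. Below, $\sigma$ (their $\sigma_g$) and $\sigma_f$ are the noise levels of the gradients and of the loss values.

**The converse.** Their Theorem 1 asserts that every private algorithm satisfies
$$\mathsf{ER}\gtrsim R\max\left\{\min\Big\{\frac{\sigma}{\sqrt N},\frac{\sigma d}{\sqrt{MN\,\mathsf{CC}}},\frac1{\sqrt d}\Big\},\ \min\Big\{\frac{\sigma}{\sqrt{MN}},\frac1{\sqrt d}\Big\},\ \frac{\sqrt d}{\sqrt MN\varepsilon}\right\}.\tag{1}$$

**Achievability.** Their Theorem 2 asserts that a private algorithm, Charter, uploads $\tilde O(d^2)$ bits per client and with high probability has excess risk
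$$\tilde O\left(\frac{R\sigma+\sigma_f}{\sqrt{MN}}+\big(R(1+\sigma)+\sigma_f\big)\frac{\sqrt d}{\sqrt MN\varepsilon}\right).\tag{2}$$
It assumes that $\mathcal X$ is a hypercube, $N=\Omega(d\log(K_0M))$ and $\varepsilon<1.5/\sqrt{K_0}$, where $K_0=\tilde O(d)$ is the number of iterations.

### 1.1 Main results

- *A short proof of achievability (Theorem 2).* We attain (2), without the $\sigma_f$ terms, using $\tilde O(d^2)$ bits per client. The result holds on every convex body, for every $N\ge1$ and every $\varepsilon\le2$. This covers the whole original range and reaches constant $\varepsilon$, a case left open in [SPCZ25].

  The original proof analyzes a learning stage and a verification stage. It uses Vaidya's volume estimate, amplification by subsampling, advanced composition, concentration of clipped variables, and a count of unseen samples. Our proof has one stage and three short lemmas. Beyond elementary probability, it quotes only Grünbaum's inequality and the minimax theorem.

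- *A counterexample and a corrected converse (Proposition 1, Theorems 1 and 3).* We do not prove (1), because it is false. Once $M$ exceeds $d$ by a logarithmic factor, one message of $\tilde O(d)$ bits per client attains (2). We prove a lower bound in which the critical communication cost is $d$ rather than $d^2$.

Theorem 2 is proved for a simplified algorithm, not for Charter verbatim. Privacy is with respect to one record at a time, which is the sense used in the original proof. Remarks 1 and 2 explain why the original statement needs adjusting on both points.

### 1.2 Related work

**DP-SCO.** For convex Lipschitz sample losses, Lowy and Razaviyayn [LR23] and Gao et al. [GLZW24] obtained the optimal risk without a trusted server, using gradient methods. In (2) the sample losses need not be convex, and the first term scales with the noise rather than the Lipschitz constant. The only earlier argument we know for (2) at $\tilde O(d^2)$ bits is that of [SPCZ25]. We keep its plan of feeding clipped, privatized and quantized gradients to a plane cutting method.

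**Plane cutting methods.** The center-of-gravity method is due to Levin [Lev65] and Newman [New65]. Its use with inexact gradients appears in [FGV21]. The closest non-private work is by Marsden et al. [MOSZ25]. They observe that the gradient error need only be small in the direction of a minimizer, and we use this observation. They draw fresh samples in each round and choose the output by a further search. We choose it by an accuracy certificate in the sense of Nemirovski, Onn and Rothblum [NOR10]; see [GGD23] for inexact oracles.

**Adaptive data analysis.** Adding noise to make data reusable is an idea from [DFH+15, RZ16]. Our comparison with a run that ignores the data follows the typical stability of Bassily and Freund [BF16]. Lemma 1 is the standard calculation for composed Gaussian mechanisms [BS16]. Our contribution is to observe that this comparison can afford to lose a factor $e^{O(d)}$, which pays for all $\tilde O(d)$ cuts.

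**Lower bounds.** Theorem 1 adapts known techniques: the Fisher information method of Barnes, Han and Özgür [BHÖ20], and its private counterpart by Cai, Chakraborty and Vuursteen [CCV24].

**Notation.** Norms are Euclidean and logarithms are natural unless marked otherwise. The symbols $\tilde O$ and $\tilde\Omega$ hide factors polylogarithmic in the problem parameters and their inverses. We write $\mathsf{clip}(y;G)=y\min\{1,G/\|y\|\}$. A random vector $V$ is *$\tau^2$-sub-Gaussian* if $\mathbb Ee^{\langle u,V\rangle}\le e^{\tau^2\|u\|^2/2}$ for all $u$.

## 2 Problem Formulation

**Stochastic convex optimization.** The domain $\mathcal X$ is convex and compact, with nonempty interior and diameter $R$. The samples $z_{m,n}\sim\mathcal P_m$, for $m\le M$ and $n\le N$, are independent. A client can evaluate a gradient estimate $\partial\ell(x;z)$ on each of its samples. Put $h_m(x)=\mathbb E_{z\sim\mathcal P_m}[\partial\ell(x;z)]$. We use only the following consequences of Assumptions 1 and 2 of [SPCZ25].

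**Assumption 1.** The loss $\mathcal L$ is convex. For all $m$ and $x$, we have $h_m(x)\in\partial\mathcal L(x)$ and $\|h_m(x)\|\le1$.

**Assumption 2.** For all $m$ and $x$, the vector $\partial\ell(x;z)-h_m(x)$ with $z\sim\mathcal P_m$ is $(\sigma^2/d)$-sub-Gaussian, where $\sigma>0$.

**Accuracy.** Fix a minimizer $x^\star$. The excess risk of an output $\hat x\in\mathcal X$ is $\mathcal L(\hat x)-\mathcal L(x^\star)$, which is at most $R$. Its worst-case expectation is $\mathsf{ER}$.

**Communication cost.** We work in the blackboard model. The transcript $\Pi$ consists of the server's random seed and the uploaded bits. The transcript so far determines the broadcasts, the next speaker, when to stop, and the output. A speaker may also use its own data and private coins. The cost is $\mathsf{CC}$ if at most $M\cdot\mathsf{CC}$ bits are uploaded in total. As in [SPCZ25], broadcasts are free.

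**Differential privacy.** An algorithm is *$(\varepsilon,\delta)$-private* if the laws $P,P'$ of $\Pi$ on any two inputs that differ in one record satisfy $P(A)\le e^\varepsilon P'(A)+\delta$ for all events $A$. This protects the messages as well as the output.

**Remark 1.** The proof in [SPCZ25] treats one client at a time, as we do. The definition printed there allows one record to change at *every* client simultaneously. Under that reading no algorithm attains (2).

To see this, take $\mathcal X=[-1,1]$, $\ell(x;z)=zx$, $\sigma=\sigma_f=1$, $M=N$ and $\varepsilon=\delta=1/(10N)$. The inputs with all records $+1$ and all records $-1$ are $N$ simultaneous changes apart. Their output laws are therefore within total variation $N(\varepsilon+\delta)=1/5$. On one of them the excess risk is at least $1$ with probability at least $2/5$, whereas (2) is $\tilde O(N^{-1/2})$.

## 3 Lower Bound

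**Proposition 1.** *The bound (1) is false, under either reading of privacy and even up to logarithmic factors. Let $R=\sigma=1$, $M=d^2$ and $N=d^3$, with $d$ large. On any domain there is a $(1,d^{-10})$-private algorithm with $\mathsf{CC}=\tilde O(d)$ and $\mathsf{ER}=\tilde O(d^{-5/2})$, while the right side of (1) is $\tilde\Omega(d^{-2})$.*

The proof is in Appendix C. The following replacement for (1) is proved in Appendix A.

**Theorem 1.** *Let $\mathcal X$ be a hypercube of diameter $R$, and let $\varepsilon\in(0,2]$ and $\delta\le N\varepsilon^4/d^2$. Over the instances satisfying Assumptions 1 and 2, every $(\varepsilon,\delta)$-private algorithm has*
$$\mathsf{ER}\ge\frac R{80}\min\left\{1,\ \sigma\sqrt{\frac{d}{MN\min\{d,\ \mathsf{CC},\ N\varepsilon^2\}}}\right\}.$$
*Without privacy, the same bound holds with $N\varepsilon^2$ omitted.*

**Where the argument for (1) fails.** That argument passes to $\Omega(d)$ mean estimation problems. A footnote then assumes that all clients divide their samples and bits among these problems in the same way. This loses generality: in our counterexample each client spends all its samples and bits on one gradient. The total upload is still at least of order $d^2$, so the example does not contradict a quadratic bound on *total* communication.

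**High-level proof idea.** For a linear loss, an accurate output must be sensitive to the mean of the data. Its sensitivity is controlled by the Fisher information of the transcript. Sample size, communication and privacy each give an upper bound on that information.

## 4 Algorithm

### 4.1 The center-of-gravity method

Start from $\mathcal X_1=\mathcal X$. In round $k=1,\dots,K$, query the centroid $x_k$ of $\mathcal X_k$, receive a vector $g_k$, and set
$$\mathcal X_{k+1}=\{y\in\mathcal X_k:\langle g_k,y-x_k\rangle\le0\}.\tag{3}$$
At the end, output
$$\hat x=\sum_k\lambda_kx_k,\qquad\text{where the probability vector }\lambda\text{ minimizes }\ \max_{y\in\mathcal X}\sum_k\lambda_k\langle g_k,x_k-y\rangle.\tag{4}$$
This rule needs no function values and no further communication. Its analysis uses two classical facts.

- *Grünbaum's inequality* [Grü60]. A halfspace whose boundary passes through the centroid of a convex body contains at most a $1-1/e$ fraction of its volume.
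- *The minimax theorem.* A function that is affine in each of two variables, ranging over compact convex subsets of Euclidean spaces, satisfies $\min\max=\max\min$.

### 4.2 The algorithm

Let $\mathcal Q$ clip a vector to radius $D$ and then round each coordinate to the nearest multiple of $\Delta/\sqrt d$. Thus $\|\mathcal Q(y)-y\|\le\Delta$ whenever $\|y\|\le D$. All noise vectors below are drawn independently.

> **Algorithm 1.** For $k=1,\dots,K$:
>
> 1. The server broadcasts the centroid $x_k$.
> 2. Each client $m$ draws $\zeta_{m,k}\sim\mathcal N(0,s^2I_d)$ and uploads $\mathcal Q(Y_{m,k})$, where
> $$Y_{m,k}=\hat h_m(x_k)+\zeta_{m,k},\qquad \hat h_m(x)=\frac1N\sum_{n=1}^N\mathsf{clip}(\partial\ell(x;z_{m,n});G).$$
> 3. The server draws $\xi_k\sim\mathcal N(0,r^2I_d)$ and makes the cut (3) with $g_k=\frac1M\sum_m\mathcal Q(Y_{m,k})+\xi_k$.
>
> The server returns the point (4).

The clients' noise provides privacy. The server's noise keeps later queries from overfitting the reused samples.

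### 4.3 Setting the parameters

Let $\beta\in(0,1)$ be the allowed failure probability.

- Rounds: $K=\lceil3d\log(1/\omega)\rceil$, where $\omega=\min\{1/(2\sqrt d),\ \sigma/\sqrt{MN}\}$.
- Confidence: $\Lambda=\log(6KMN/\beta)$, so that $\Lambda>1$.
- Clipping and resolution: $G=1+4\sigma\sqrt\Lambda$ and $\Delta=4\sigma\sqrt{\Lambda/(MN)}$.
- Noise: $s=6G\sqrt{K\log(2/\delta)}/(N\varepsilon)$ and $r=2\Delta\sqrt{K/d}$.
- Quantizer range: $D=G+4s\sqrt{d\Lambda}$.

### 4.4 Performance guarantees

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $M,N\ge1$, $\varepsilon\in(0,2]$ and $\delta,\beta\in(0,1)$. Then:*

- *Algorithm 1 is $(\varepsilon,\delta)$-private.*
- *With probability at least $1-\beta$,*
$$\mathcal L(\hat x)-\mathcal L(x^\star)\le4R\Delta+8R\sqrt{\Lambda\Big(r^2+\frac{s^2}M\Big)}=\tilde O\left(\frac{R\sigma}{\sqrt{MN}}+\frac{R(1+\sigma)\sqrt d}{\sqrt MN\varepsilon}\right).\tag{5}$$
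- *Its communication cost is $\tilde O(d^2)$.*

The proof is in Appendix B, which is independent of the other appendices.

When $M\ge K$, the clients can take turns. Fix disjoint groups $\mathcal C_1,\dots,\mathcal C_K$ of $\lfloor M/K\rfloor$ clients each. In the *one-message variant*, only $\mathcal C_k$ speaks in round $k$. Its members use noise variance $s^2/K$, and the server averages over $\mathcal C_k$. Everything else is unchanged.

**Theorem 3.** *Under the hypotheses of Theorem 2, let $M\ge K$. The one-message variant is $(\varepsilon,\delta)$-private and has $\mathsf{CC}=\tilde O(d)$. With probability at least $1-\beta$, its excess risk is at most $\sqrt2$ times the bound in (5).*

The proof is in Appendix C.

**The resulting trade-off.** Suppose $\sigma\ge1$, $M\ge K$ and $\delta\le N\varepsilon^4/d^2$. Then Theorem 3 matches Theorem 1 up to logarithmic factors, with $\tilde O(d)$ bits per client. If also $N\varepsilon^2\ge d$, running the variant on a subset of at least $K$ clients gives risk $\tilde O(R\sigma\sqrt{d/(MN\,\mathsf{CC})})$. This matches Theorem 1 for smaller budgets, down to $\tilde O(d^2)$ bits in total.

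**Heterogeneous clients.** The proof of Theorem 2 needs only the *average* of the $h_m(x)$ to be a subgradient, with each $\|h_m(x)\|\le1$. Theorem 3 needs each $h_m(x)$ to be a subgradient. This is what [SPCZ25] assumes, and its hard instance has identically distributed clients.

**Remark 2.** Charter's verification stage discards loss values above a fixed threshold, but its hypotheses do not bound $|\mathcal L|$. Adding a large constant to a noiseless loss makes it discard every value, so that noise alone selects the returned index. Charter therefore needs an additional normalization. Algorithm 1 never reads a loss value.

## 5 Discussions and Future Work

Neither theorem of [SPCZ25] asserts a running time, and our simplification has a computational price. Exact centroids are expensive, whereas Vaidya's method runs in polynomial time. Algorithm 1 also evaluates $KN$ gradients per client, although the one-message variant evaluates at most $N$.

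We do not determine the optimal communication cost when $M$ is much smaller than $d$. In that range our bounds leave a gap between $d$ and $d^2$ bits per client.

## A Proof of Theorem 1

### A.1 Constructing the instance

Take $\mathcal X=\frac R{2\sqrt d}[-1,1]^d$ and $\ell(x;z)=\langle z,x\rangle$. Let $z_{m,n}=\theta+\frac\sigma{\sqrt d}U_{m,n}$, where $\|\theta\|\le1$ and the $U_{m,n}$ are independent standard Gaussian vectors. Both assumptions hold. Write the output as $\hat x=-\frac R{2\sqrt d}v$ with $v\in[-1,1]^d$. Its excess risk is
$$\frac R{2\sqrt d}\big(\|\theta\|_1-\langle\theta,v\rangle\big).\tag{6}$$

### A.2 Bounding the information in the transcript

Fix $\theta$ and define
$$S_m=\frac1{\sqrt N}\sum_nU_{m,n}\sim\mathcal N(0,I_d),\qquad\mu_m=\mu_m(\Pi)=\mathbb E[S_m\mid\Pi],\qquad T_m=\mathbb E\|\mu_m\|^2.$$
Given the seed and the data, the probability of an uploaded string is a product of one factor per client. The clients' datasets are therefore independent given $\Pi$. Hence $\mathbb E\langle\mu_m,\mu_{m'}\rangle=\mathbb E\langle S_m,S_{m'}\rangle=0$ for $m\ne m'$.

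Let $B=\min\{d,\mathsf{CC},N\varepsilon^2\}$, omitting the last entry in the non-private case. The three bounds below show that
$$\mathbb E\Big\|\sum_m\mu_m\Big\|^2=\sum_mT_m\le25MB.\tag{7}$$

**Sample size.** Jensen's inequality gives $T_m\le d$.

**Communication.** A law with mean $\mu$ has Kullback–Leibler divergence at least $\|\mu\|^2/2$ from $\mathcal N(0,I_d)$. This follows from $\mathrm{KL}(P\|P')\ge\mathbb E_Pf-\log\mathbb E_{P'}e^f$ with $f=\langle\mu,\cdot\rangle$. Apply it to the law of $S_m$ given $\Pi$. The $S_m$ and the seed are mutually independent, and each seed allows at most $2^{M\mathsf{CC}}$ strings. Therefore
$$\sum_mT_m\le2\sum_mI(S_m;\Pi)\le2I(S_1,\dots,S_M;\Pi)\le2M\,\mathsf{CC}.$$

**Privacy.** Fix $m$ and $n$. Let $\Pi'$ be a transcript obtained after replacing $z_{m,n}$ by an independent copy. Put
$$A=\langle\mu_m(\Pi),U_{m,n}\rangle,\qquad A'=\langle\mu_m(\Pi'),U_{m,n}\rangle.$$
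Independence gives $\mathbb EA'=0$ and $\mathbb EA'^2=T_m\le d$. Cauchy–Schwarz and Jensen give $\mathbb EA^2\le\mathbb E\|S_m\|^4\le3d^2$.

Let $p,p'$ be the densities of $A,A'$ with respect to a common measure, and set $\kappa=(p-e^\varepsilon p')_++(p'-e^\varepsilon p)_+$. Applying privacy conditionally on both inputs and then averaging gives $\int\kappa\le2\delta$. Pointwise, $\kappa\le p+p'$ and $|p-p'|\le(e^\varepsilon-1)p'+\kappa$. By Cauchy–Schwarz and $\varepsilon\le2$,
$$\mathbb EA=\mathbb EA-\mathbb EA'\le(e^\varepsilon-1)\mathbb E|A'|+\sqrt{2\delta(\mathbb EA^2+\mathbb EA'^2)}\le4\varepsilon\sqrt{T_m}+3d\sqrt\delta.$$
Summing over $n$ and using $\delta\le N\varepsilon^4/d^2$, we get
$$T_m=\mathbb E\langle\mu_m,S_m\rangle\le4\sqrt{N\varepsilon^2T_m}+3N\varepsilon^2.$$
Thus $T_m\le25N\varepsilon^2$, which completes the proof of (7).

### A.3 Establishing the final bound

Let $F(\theta)=\mathbb E_\theta v$. Differentiating the Gaussian density and then conditioning on $\Pi$ gives
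$$\partial_jF_j=\frac{\sqrt{dN}}\sigma\,\mathbb E\Big[v_j\sum_mS_{m,j}\Big]=\frac{\sqrt{dN}}\sigma\,\mathbb E\Big[v_j\sum_m\mu_{m,j}\Big].$$
By (7) and Cauchy–Schwarz, $\sum_j|\partial_jF_j|\le5d\sqrt{MNB}/\sigma$.

Draw $\theta$ uniformly from $[-a,a]^d$, where $a=\min\{1/\sqrt d,\ \sigma/(10\sqrt{MNB})\}$. Integration by parts yields
$$\mathbb E\langle\theta,v\rangle=\sum_j\mathbb E\Big[\frac{a^2-\theta_j^2}2\,\partial_jF_j\Big]\le\frac{a^2}2\cdot\frac{5d\sqrt{MNB}}\sigma\le\frac{da}4.$$
Since $\mathbb E\|\theta\|_1=da/2$, the expectation of (6) is at least $Ra\sqrt d/8$. This proves the theorem. ∎

## B Proof of Theorem 2

**Communication cost.** Each coordinate of $\mathcal Q(y)$ takes at most $2D\sqrt d/\Delta+2$ values. It can be sent with $J=\lceil\log_2(2D\sqrt d/\Delta+2)\rceil=\tilde O(1)$ bits. Hence $\mathsf{CC}=KdJ=\tilde O(d^2)$.

**Privacy.** The following lemma is used here and again for accuracy.

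**Lemma 1.** *Let $P$ and $P'$ be laws of $(Y_1,\dots,Y_K)$ under which $Y_k$, given the past, is $\mathcal N(u_k,t^2I_d)$ and $\mathcal N(u'_k,t^2I_d)$ respectively. Here $u_k,u_k'$ are functions of the past with $\|u_k-u'_k\|\le c$ everywhere. Put $\rho=Kc^2/t^2$. For every event $A$ and every $\gamma\in(0,1)$,*
$$P(A)\le e^{\rho/2+\sqrt{2\rho\log(1/\gamma)}}\,P'(A)+\gamma.$$

*Proof.* With $v_k=(u_k-u_k')/t$ and $Z_k=(Y_k-u_k)/t$,
$$\log\frac{dP}{dP'}=\sum_k\langle v_k,Z_k\rangle+\frac12\sum_k\|v_k\|^2.$$
The last term is at most $\rho/2$. Under $P$, each $Z_k$ is standard Gaussian given the past, so successive conditioning shows that the first sum is $\rho$-sub-Gaussian. It exceeds $\sqrt{2\rho\log(1/\gamma)}$ with probability at most $\gamma$. Outside that event, $dP/dP'$ is at most the stated factor. ∎

Consider two inputs that differ in one record of client $m$. Condition on the noise of the server and of all other clients. Then $x_k$ is a function of $Y_{m,1},\dots,Y_{m,k-1}$, and $\Pi$ is a function of $Y_{m,1},\dots,Y_{m,K}$. These functions are the same for both inputs.

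The changed record moves $\hat h_m(x)$ by at most $2G/N$ at every $x$. So Lemma 1 applies with $c=2G/N$, $t=s$ and $\rho=\varepsilon^2/(9\log(2/\delta))$. For $\gamma=\delta$ and $\varepsilon\le2$, each term in the exponent is at most $\varepsilon/2$. Averaging over the conditioning proves $(\varepsilon,\delta)$-privacy.

**Accuracy.** We first control the error caused by reusing the samples, then analyze the cuts, and finally combine the two. One standard tail bound is needed.

**Lemma 2.** *If $V\in\mathbb R^q$ is $\tau^2$-sub-Gaussian and $\Lambda\ge1$, then $\Pr(\|V\|>4\tau\sqrt{q\Lambda})\le e^{-3q\Lambda}$.*

*Proof.* For an independent $Z\sim\mathcal N(0,I_q)$,
$$\mathbb Ee^{\|V\|^2/(4\tau^2)}=\mathbb Ee^{\langle Z,V\rangle/(\sqrt2\tau)}\le\mathbb Ee^{\|Z\|^2/4}=2^{q/2}\le e^{q\Lambda}.$$
Now apply Markov's inequality. ∎

**Step 1: Reusing the samples.** Let $h=\frac1M\sum_mh_m$. Then $g_k=h(x_k)+e_k(x_k)+w_k$, where
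$$w_k=\xi_k+\frac1M\sum_m\zeta_{m,k},\qquad e_k(x)=\frac1M\sum_m\Big(\mathcal Q\big(\hat h_m(x)+\zeta_{m,k}\big)-\zeta_{m,k}\Big)-h(x).$$
Call a point $x$ *good in round $k$* if the following three conditions hold:

- (i) $\|\partial\ell(x;z_{m,n})-h_m(x)\|\le4\sigma\sqrt\Lambda$ for all $m,n$;
- (ii) $\|\zeta_{m,k}\|\le4s\sqrt{d\Lambda}$ for all $m$;
- (iii) $\big\|\frac1{MN}\sum_{m,n}\partial\ell(x;z_{m,n})-h(x)\big\|\le\Delta$.

At a good point, (i) and (ii) ensure that neither clipping operation is active. Sampling and rounding then contribute at most $\Delta$ each, so $\|e_k(x)\|\le2\Delta$.

Let $\mathcal E$ be the event that some query $x_k$ is not good in its round. We compare three runs on the same data and noise:

- the *real* run, which uses $e_k$;
- the *censored* run, which replaces $e_k(x)$ by $0$ whenever $x$ is not good in round $k$;
- the *ideal* run, which replaces $e_k$ by $0$ everywhere.

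The real and censored runs make the same queries up to and including the first one that is not good. Hence $\Pr_{\rm real}(\mathcal E)=\Pr_{\rm cens}(\mathcal E)$.

In the ideal run the queries are independent of the data. At a fixed point, the vector in (iii) is $\sigma^2/(dMN)$-sub-Gaussian. So Lemma 2 applies to each of the $MN+M+1$ inequalities in each round, and
$$\Pr\nolimits_{\rm ideal}(\mathcal E)\le3KMN\,e^{-3d\Lambda}.$$

Now condition on the data and on all the $\zeta_{m,k}$. The event $\mathcal E$ becomes a fixed set of sequences $(g_1,\dots,g_K)$. In both the censored and the ideal run, $g_k$ is Gaussian given the past, with covariance $r^2I_d$. For any given past, the two means differ by at most $2\Delta$.

Apply Lemma 1 with $\rho=4K\Delta^2/r^2=d$ and $\gamma=e^{-\Lambda}$. Its exponent is $d/2+\sqrt{2d\Lambda}\le d+\Lambda\le2d\Lambda$. Averaging over the conditioning gives
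$$\Pr\nolimits_{\rm real}(\mathcal E)\le e^{2d\Lambda}\Pr\nolimits_{\rm ideal}(\mathcal E)+e^{-\Lambda}\le4KMN\,e^{-\Lambda}.\tag{8}$$

**Step 2: From cuts to excess risk.** This step is deterministic.

**Lemma 3.** *Run (3) and (4) with nonzero vectors $g_k=a_k+b_k+w_k$. Suppose that for every $k$,*
$$a_k\in\partial\mathcal L(x_k),\quad\|a_k\|\le1,\quad\|b_k\|\le2\Delta,\quad\|w_k\|\le W\sqrt d,\quad|\langle w_k,x_k-x^\star\rangle|\le WR.$$
*Then $\mathcal L(\hat x)-\mathcal L(x^\star)\le R(4\Delta+2W)$.*

*Proof.* Since $1-1/e<e^{-1/3}$, Grünbaum's inequality gives $\operatorname{vol}\mathcal X_{K+1}<\omega^d\operatorname{vol}\mathcal X$.

Fix $y\in\mathcal X$. The set $(1-\omega)y+\omega\mathcal X\subset\mathcal X$ has volume $\omega^d\operatorname{vol}\mathcal X$, so one of its points $y'$ was removed in some round $k$. Thus $\langle g_k,x_k-y'\rangle<0$ and $\|y'-y\|\le\omega R$. Using $\omega\le\Delta$ and $\omega\le1/(2\sqrt d)$,
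$$\langle g_k,x_k-y\rangle\le\omega R\|g_k\|\le\omega R(1+2\Delta+W\sqrt d)\le R(2\Delta+W).$$
By the minimax theorem, the weights in (4) therefore satisfy
$$\max_{y\in\mathcal X}\sum_k\lambda_k\langle g_k,x_k-y\rangle=\max_{y\in\mathcal X}\min_k\langle g_k,x_k-y\rangle\le R(2\Delta+W).$$
Convexity now gives
$$\mathcal L(\hat x)-\mathcal L(x^\star)\le\sum_k\lambda_k\langle g_k-b_k-w_k,\ x_k-x^\star\rangle\le R(2\Delta+W)+2\Delta R+WR.\qquad∎$$

**Step 3: Combining the bounds.** In the real run, $w_k\sim\mathcal N(0,\nu^2I_d)$ is independent of $x_k$, where $\nu^2=r^2+s^2/M$. Given $x_k$, apply Lemma 2 to $w_k$ with $q=d$, and to $\langle w_k,x_k-x^\star\rangle$ with $q=1$. The conditions on $w_k$ in Lemma 3 then hold for all $k$ with $W=4\nu\sqrt\Lambda$, except with probability at most $2Ke^{-\Lambda}$.

Outside $\mathcal E$, the remaining conditions hold with $a_k=h(x_k)$ and $b_k=e_k(x_k)$. Also $g_k\ne0$ almost surely. By (8), the total failure probability is at most $6KMNe^{-\Lambda}=\beta$. Lemma 3 gives the explicit bound in (5).

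Finally, $K/d$ and $\Lambda$ are logarithmic. Hence $\Delta$ and $r$ are $\tilde O(\sigma/\sqrt{MN})$, and $s=\tilde O((1+\sigma)\sqrt d/(N\varepsilon))$. ∎

## C Proofs of Theorem 3 and Proposition 1

### C.1 Proof of Theorem 3

**Communication cost.** Each client sends at most one message, so $\mathsf{CC}\le dJ=\tilde O(d)$.

**Privacy.** Repeat the argument of Appendix B with a single step and $t^2=s^2/K$. The value of $\rho$ is unchanged.

**Accuracy.** The query $x_k$ is independent of the data and noise of $\mathcal C_k$. By Lemma 2, conditions (i) and (ii) hold at $x_k$ for all $k$ and all $m\in\mathcal C_k$, except with probability at most $2MNe^{-\Lambda}$. In that case no clipping occurs, and $g_k=a_k+b_k+w_k$. Here $b_k$ is a rounding error of norm at most $\Delta$, and
$$a_k=\frac1{|\mathcal C_k|}\sum_{m\in\mathcal C_k}h_m(x_k),\qquad w_k=\xi_k+\frac1{|\mathcal C_k|}\sum_{m\in\mathcal C_k}\Big(\zeta_{m,k}+\frac1N\sum_n\partial\ell(x_k;z_{m,n})-h_m(x_k)\Big).$$
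By Assumption 1, $a_k$ is a subgradient of norm at most $1$. Conditionally on $x_k$ alone, $w_k$ is $\nu^2$-sub-Gaussian with
$$\nu^2=r^2+\frac1{|\mathcal C_k|}\Big(\frac{s^2}K+\frac{\sigma^2}{dN}\Big)\le2\Big(r^2+\frac{s^2}M\Big).$$
The inequality uses $|\mathcal C_k|\ge M/(2K)$ and $r^2\ge2K\sigma^2/(dMN)$. Lemmas 2 and 3 now apply as in Step 3 of Appendix B. The total failure probability is at most $(2MN+2K)e^{-\Lambda}\le\beta$. ∎

### C.2 Proof of Proposition 1

Run the one-message variant with $\varepsilon=1/d$ and $\delta=\beta=d^{-10}$. For large $d$ we have $K=O(d\log d)\le M$. Theorem 3 gives $\mathsf{CC}=\tilde O(d)$ and
$$\mathsf{ER}\le\tilde O\Big(\frac1{\sqrt{MN}}+\frac{\sqrt d}{\sqrt MN\varepsilon}\Big)+\beta=\tilde O(d^{-5/2}).$$

The algorithm is $(1,\delta)$-private even if one record changes at every client. To check this, condition on the server's noise and list the at most $M$ unquantized messages in order. Lemma 1 applies to this sequence with $\rho\le M\varepsilon^2/(9\log(2/\delta))=1/(9\log(2/\delta))$. For $\gamma=\delta$ its exponent is at most $1$.

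The first entry of the maximum in (1), however, equals
$$\min\Big\{d^{-3/2},\ \frac{d^{-3/2}}{\sqrt{\mathsf{CC}}},\ d^{-1/2}\Big\}=\tilde\Omega(d^{-2}).$$
This exceeds the algorithm's risk by a factor $\tilde\Omega(\sqrt d)$, so (1) fails as $d\to\infty$. ∎
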